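\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\B}{\mathcal{B}}

\title{Greedy versus uniform sampling in the Bregman-Kaczmarz method
for sparse solutions of nonlinear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The nonlinear Bregman-Kaczmarz method with exact steps is studied for the
nonsmooth function $\lambda\|x\|_1+\frac12\|x\|_2^2$, and it is shown that the
sampling rule can decide whether it converges. A smooth system with a unique,
regular and sparse solution is constructed on which sampling by squared residuals
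finds the solution with probability one and uniform sampling with probability
zero, from the same arbitrarily close initial points. Without a tangential cone
condition, both rules are proved to converge locally and linearly with high
probability if $4\lambda L\kappa<1$. Here $\kappa$ is a condition number and $L$ is
the curvature of the equations whose gradient at the solution vanishes on its
support. This condition is sharp up to an absolute constant, already for quadratic
systems, and the greedy rule does not need it if the initial subgradient is
nondegenerate.
\end{abstract}

\section{Introduction}\label{sec:intro}
Consider the computation of a sparse solution $\hat x$ of a nonlinear system through
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}\ \varphi(x):=\lambda\|x\|_1+\tfrac12\|x\|_2^2,
\quad\text{s.t. } F(x)=0,
\end{equation}
where $\lambda>0$ and $F:\R^d\to\R^n$ is twice continuously differentiable.
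Sparse recovery from quadratic measurements is the standard instance.

For affine $F$, Bregman projections onto single equations give the exact-step
sparse Kaczmarz method \cite{LSW}, whose randomized version converges linearly for
every $\lambda$ \cite{SL}. Sampling by powers of the residual was analyzed for
linear systems in \cite{St,ZYWZ}. For nonlinear $F$ and $\lambda=0$, local
convergence of the cyclic Kaczmarz method is classical \cite[Section 5.4]{CZ}, and
randomized versions were studied in \cite{WLBG}. Gower, Lorenz and Winkler
\cite{GLW} joined these two lines in the nonlinear Bregman-Kaczmarz method (NBK).
Xiao and Yin \cite{XY} replaced its fixed probabilities by normalized squared
residuals and obtained the greedy randomized method (GRNBK).

Both papers test exact steps on \eqref{eq:problem}, but their local theory of
exact steps assumes a tangential cone condition and a Lipschitz continuous
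gradient of $\varphi$. The same two assumptions underlie the rates of the later
block methods \cite{XGY,BJXL,BLXL}. The other nonlinear setting of \cite{GLW}
concerns nonnegative functions $F_i$, whose gradients vanish at a solution.
None of these results therefore applies to exact steps for \eqref{eq:problem} at
a regular solution of a nonlinear system. Moreover, the greedy rule is treated in
\cite{XY} only as a means of acceleration.

In this paper, it is asked whether the greedy rule can find a regular solution that
uniform sampling never finds. The answer is yes. The difference is caused by the
equations whose gradient at $\hat x$ vanishes on the support of $\hat x$, which are
called blind below. They arise naturally when both the Jacobian and the solution
are sparse. The results are the following.
\begin{enumerate}[(i)]
\item Both methods converge locally and linearly with high probability if
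$4\lambda L\kappa<1$, where $L$ measures the curvature of the blind equations and
$\kappa$ is a scaled condition number (Theorem \ref{thm:local}). If no equation is
blind, every $\lambda$ is allowed.
\item From a nondegenerate subgradient, GRNBK converges locally for all $\lambda$
and $L$, also for underdetermined systems (Theorem \ref{thm:greedy}).
\item On a smooth system of four equations in three unknowns, and from the same
initial points, GRNBK converges to the solution with probability one and NBK with
probability zero (Theorem \ref{thm:zeroone}).
\item For either method, the condition in (i) cannot be weakened to
$\lambda L\kappa<10^4$, even for quadratic systems with arbitrarily small $L$
(Theorems \ref{thm:zeroone} and \ref{thm:degenerate}).
\end{enumerate}

Section \ref{sec:prelim} fixes the notation and Section \ref{sec:method} recalls
the two methods. The convergence theorems are proved in Section \ref{sec:conv} and
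the examples are analyzed in Section \ref{sec:examples}. Section \ref{sec:concl}
closes with the questions that remain.

\section{Preliminaries}\label{sec:prelim}
The Euclidean and spectral norms are written $\|\cdot\|$, and $x^{(j)}$ is the
$j$th entry of $x$. The soft shrinkage
$S_\lambda(s)=\operatorname{sign}(s)\max\{|s|-\lambda,0\}$ is nondecreasing and
satisfies
\begin{equation}\label{eq:shrink}
|S_\lambda(s)-S_\lambda(s')|\le|s-s'|\le2\lambda+|S_\lambda(s)-S_\lambda(s')|.
\end{equation}
It acts on vectors entrywise, and $z\in\partial\varphi(x)$ if and only if
$x=S_\lambda(z)$.

\begin{definition}
For $z\in\partial\varphi(x)$, the Bregman distance is
$D^z(x,x')=\varphi(x')-\varphi(x)-\langle z,x'-x\rangle$.
\end{definition}
Writing $z=x+\lambda s$ with $s\in\partial\|x\|_1$ gives
\begin{equation}\label{eq:dist}
D^z(x,x')=\tfrac12\|x'-x\|^2+\lambda\big(\|x'\|_1-\langle s,x'\rangle\big)
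\ge\tfrac12\|x'-x\|^2,
\end{equation}
with equality if $x$ has the same signs as $x'$ on the support of $x'$.

Fix a zero $\hat x\ne0$ of $F$ with support $I$, and put
\[
\mu=\min_{j\in I}|\hat x^{(j)}|,\qquad J=F'(\hat x),\qquad
g_i=\nabla F_i(\hat x),\qquad H_i=\nabla^2F_i(\hat x).
\]
The solution $\hat x$ is \emph{regular} if $J$ has full column rank and no zero
row. In that case $\bar J$ denotes $J$ with its rows scaled to unit length. For a
vector $a$, let $a_I$ be $a$ with the entries outside $I$ set to zero. For a matrix
$A$, let $A_I$ consist of the columns in $I$, and let
$\kappa(A)=\|A\|_F/\sigma_{\min}(A)$ if $A$ has full column rank.

\begin{definition}
Equation $i$ is \emph{blind} if $(g_i)_I=0$, and $\B$ is the set of blind indices.
At a regular solution, set
\[
L=\max_{i\in\B}\frac{\|H_i\|}{\|g_i\|_\infty},\qquad L=0\ \text{ if }\B=\emptyset.
\]
\end{definition}

Two facts on martingales will be used \cite{Du}. A nonnegative supermartingale
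satisfies the maximal inequality $\PP(\sup_kM_k>c)\le\E M_0/c$. By L\'evy's
zero-one law, $\PP(G\mid\mathcal F_k)\to1_G$ almost surely for every event $G$ in
the $\sigma$-algebra generated by a filtration $(\mathcal F_k)$.

\section{The uniform and greedy randomized nonlinear Bregman-Kaczmarz methods}
\label{sec:method}
Let $x=S_\lambda(z)$ and $a=\nabla F_i(x)$. The exact step on equation $i$, called
\emph{step $i$}, is the Bregman projection onto the linearized equation. It reads
\begin{equation}\label{eq:step}
z_+=z-ta,\qquad x_+=S_\lambda(z_+),
\end{equation}
where $t=0$ if $F_i(x)=0$ or $a=0$, and otherwise $t$ is a zero of
\begin{equation}\label{eq:ell}
\ell(t)=F_i(x)+\langle a,S_\lambda(z-ta)-x\rangle .
\end{equation}
The function $\ell$ is continuous, nonincreasing and onto $\R$. Hence a zero
exists, and it has the sign of $F_i(x)$. If there are several zeros, any of them
may be selected by a measurable rule depending on the past.

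Starting from $z_0$, both methods repeat \eqref{eq:step} with a random index $i$,
drawn with probability
\[
p_i=\frac1n\quad\text{(NBK)},\qquad\qquad
p_i=\frac{F_i(x_k)^2}{\|F(x_k)\|^2}\quad\text{(GRNBK)}.
\]
The iterates stay constant once $F(x_k)=0$. The error is denoted by
$e_k=x_k-\hat x$. For comparison, the known local result for exact steps with a
general distance generating function is recalled.

\begin{theorem}[\cite{GLW,XY}]\label{thm:known}
Let the distance generating function be $\sigma$-strongly convex and $M$-smooth on
$\R^d$. Suppose that, on a Bregman ball around $\hat x$ containing $x_0$, the
Jacobian has full column rank and
\[
|F_i(x)+\langle\nabla F_i(x),x'-x\rangle-F_i(x')|\le\eta|F_i(x)-F_i(x')|
\]
for all $i$, with $\eta<\sigma/(2M)$. Then the expected Bregman distance to
$\hat x$ decays linearly for both NBK and GRNBK.
\end{theorem}

For the function in \eqref{eq:problem} there is no finite $M$. An entry of $z$ can
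cross the whole interval $[-\lambda,\lambda]$ without changing the corresponding
entry of $x$, so $t$ need not tend to zero as $x\to\hat x$. For linear systems such
long steps are useful, as in the kicking technique of \cite{OMDY}. For nonlinear
systems, the gradient error $a-g_i=O(\|x-\hat x\|)$ is then multiplied by a step
of order $\lambda$, and the curvature affects the iteration at first order.

\section{Convergence analysis}\label{sec:conv}
Two lemmas on a single step are given first. For step $i$ with $a\ne0$, write
\[
e=x-\hat x,\qquad e_+=x_+-\hat x,\qquad \Delta=x_+-x,\qquad
\rho=\langle a,e\rangle-F_i(x).
\]
The equation $\ell(t)=0$ says that $\langle a,\Delta\rangle=-F_i(x)$. Therefore
\begin{equation}\label{eq:basic}
\|\Delta\|\ge\frac{|F_i(x)|}{\|a\|},\qquad \rho=\langle a,e_+\rangle .
\end{equation}

\begin{lemma}\label{lem:step}
For every $j$ with $a^{(j)}\ne0$, it holds that
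\begin{equation}\label{eq:tbound}
|t|\le\frac{2\lambda}{|a^{(j)}|}+\frac{|F_i(x)|}{|a^{(j)}|^2}.
\end{equation}
If $x$ has the same signs as $\hat x$ on $I$, in particular if $\|e\|<\mu$, then
\begin{equation}\label{eq:descent}
\|e_+\|^2\le\|e\|^2-\|\Delta\|^2-2t\rho .
\end{equation}
\end{lemma}
\begin{proof}
Since $S_\lambda$ is nondecreasing, the nonzero terms $a^{(j)}\Delta^{(j)}$ all
have the same sign. Their sum is $-F_i(x)$, so
$|a^{(j)}\Delta^{(j)}|\le|F_i(x)|$. By \eqref{eq:shrink},
$|ta^{(j)}|\le2\lambda+|\Delta^{(j)}|$, which gives \eqref{eq:tbound}. The standard
three-point identity reads
\[
D^{z_+}(x_+,\hat x)=D^z(x,\hat x)-D^z(x,x_+)+\langle z_+-z,e_+\rangle .
\]
Its last term is $-t\rho$ by \eqref{eq:basic}, and \eqref{eq:dist} yields
\eqref{eq:descent}.
\end{proof}

For a blind equation, the immediate bound on $t\rho$ is of order
$\lambda L\|e\|^2$. The next lemma replaces one factor $\|e\|$ by $\|\Delta\|$,
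which leads to the correct dependence on the condition number.

\begin{lemma}\label{lem:key}
Let $\hat x$ be regular. As $e\to0$, uniformly in $i$, in
$z\in\partial\varphi(x)$ and in the choice of $t$,
\begin{equation}\label{eq:key}
\|e_+\|^2\le\|e\|^2-\|\Delta\|^2+4\lambda L\|e\|\|\Delta\|+o(\|e\|^2).
\end{equation}
\end{lemma}
\begin{proof}
Taylor's formula gives
\begin{equation}\label{eq:taylor}
a=g_i+H_ie+o(\|e\|),\qquad \rho=\tfrac12\langle H_ie,e\rangle+o(\|e\|^2).
\end{equation}
Thus \eqref{eq:key} follows from \eqref{eq:descent} whenever $t=O(\|e\|)$.

Let $i\notin\B$. Then $\|a_I\|$ is bounded away from zero. On a fixed interval of
step lengths around $0$, the entries of $S_\lambda(z-ta)$ in $I$ stay nonzero, so
that the slope of $\ell$ is at most $-\|a_I\|^2$ there. Hence
$|t|\le|F_i(x)|/\|a_I\|^2=O(\|e\|)$.

Let $i\in\B$. By \eqref{eq:tbound},
\begin{equation}\label{eq:tblind}
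|t|\le2\lambda/\|g_i\|_\infty+O(\|e\|),
\end{equation}
and then \eqref{eq:descent} shows that $\|e_+\|$ and $\|\Delta\|$ are $O(\|e\|)$.
Suppose first that $t\langle g_i,e_+\rangle>0$. Since $g_i$ vanishes on $I$, there
is a $j\notin I$ with $tg_i^{(j)}x_+^{(j)}>0$. For small $e$ we have
$a^{(j)}/g_i^{(j)}\ge\frac12$. So in $z^{(j)}=z_+^{(j)}+ta^{(j)}$ both terms have
the same sign, and $|z_+^{(j)}|>\lambda$. It follows that
$|ta^{(j)}|\le|x^{(j)}|\le\|e\|$, and again $t=O(\|e\|)$.

Suppose now that $t\langle g_i,e_+\rangle\le0$. Inserting \eqref{eq:taylor} into
$\rho=\langle a,e_+\rangle$ gives
\[
\rho=\langle g_i,e_+\rangle+2\rho+\langle H_ie,\Delta\rangle+o(\|e\|^2).
\]
Consequently $-t\rho\le|t|\|H_i\|\|e\|\|\Delta\|+o(\|e\|^2)$. Together with
\eqref{eq:tblind} and \eqref{eq:descent}, this proves \eqref{eq:key}.
\end{proof}

\begin{theorem}\label{thm:local}
Let $\hat x$ be regular, and let $\kappa=\kappa(\bar J)$ for NBK and
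$\kappa=\kappa(J)$ for GRNBK. Assume that
\[
4\lambda L\kappa<1\qquad\text{and}\qquad
1-\frac{1-4\lambda L\kappa}{\kappa^2}<q<1 .
\]
Then there is an $r>0$ such that, for every $\varepsilon\in(0,1)$, every $x_0$
with $\|e_0\|^2\le\varepsilon r^2$ and every $z_0\in\partial\varphi(x_0)$,
\[
\PP\big(\|e_k\|^2\le\varepsilon^{-1}q^k\|e_0\|^2\ \text{ for all }k\big)
\ge1-\varepsilon .
\]
\end{theorem}
\begin{proof}
Consider one step from a point with small $e\ne0$, and put
$m^2=\E\|\Delta\|^2/\|e\|^2$ with $m\ge0$. For NBK, \eqref{eq:basic} gives
$\E\|\Delta\|^2\ge\|\bar Je\|^2/n-o(\|e\|^2)$, and $n=\|\bar J\|_F^2$. For GRNBK,
\eqref{eq:basic} and the Cauchy-Schwarz inequality give
\begin{equation}\label{eq:cs}
\E\|\Delta\|^2\ge\sum_{i=1}^n\frac{F_i(x)^4}{\|F(x)\|^2\|\nabla F_i(x)\|^2}
\ge\frac{\|F(x)\|^2}{\|F'(x)\|_F^2}.
\end{equation}
In both cases $m\ge\kappa^{-1}-o(1)$. The function $m^2-4\lambda Lm$ increases for
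$m\ge2\lambda L$, and $\kappa^{-1}>2\lambda L$. Since $\E\|\Delta\|\le m\|e\|$,
Lemma \ref{lem:key} yields
\[
\E\|e_+\|^2\le\big(1-m^2+4\lambda Lm+o(1)\big)\|e\|^2
\le\Big(1-\frac{1-4\lambda L\kappa}{\kappa^2}+o(1)\Big)\|e\|^2 .
\]
Choose $r$ such that the last factor is at most $q$ for $\|e\|\le r$, and let $T$
be the first $k$ with $\|e_k\|>r$. Then
$M_k=q^{-(k\wedge T)}\|e_{k\wedge T}\|^2$ is a nonnegative supermartingale. With
probability at least $1-\varepsilon$ it never exceeds
$\|e_0\|^2/\varepsilon\le r^2$, and on this event $T=\infty$.
\end{proof}

\begin{remark}
In the Gaussian quadratic test problems of \cite{GLW,XY}, the $g_i$ are, given
$\hat x$, independent nondegenerate Gaussian vectors. Almost surely no equation is
blind, and $\hat x$ is regular if $n\ge d$. Theorem \ref{thm:local} then applies
for every $\lambda$.
\end{remark}

\begin{remark}\label{rem:relaxed}
For the relaxed step $t=F_i(x)/\|a\|^2$, the $1$-smoothness of the conjugate of
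$\varphi$ gives
$D^{z_+}(x_+,\hat x)\le D^z(x,\hat x)-t\langle a,e\rangle+\frac12t^2\|a\|^2$. Hence
$\|e_+\|^2\le\|e\|^2-F_i(x)^2/\|a\|^2+O(\|e\|^3)$, and Theorem \ref{thm:local}
holds for the relaxed methods with $L$ replaced by $0$. The failures in Section
\ref{sec:examples} are thus caused by the exact step.
\end{remark}

The greedy rule has a further property. At a point with the correct support, the
residual of a blind equation is of second order, so this equation is rarely drawn.
The support stays correct if the entries of $z_0$ outside $I$ keep a distance from
$\pm\lambda$. This is the usual nondegeneracy condition for the identification of
active sets \cite{HL}.

\begin{theorem}\label{thm:greedy}
Let $J_I$ have full column rank and let $1-\kappa(J_I)^{-2}<q<1$. There is a
constant $C$, independent of $\lambda$, with the following property. If
$0<\gamma\le1$ and
\begin{equation}\label{eq:nondeg}
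|z_0^{(j)}|\le\lambda-\gamma\qquad\text{for all }j\notin I,
\end{equation}
then, with probability at least $1-C\|e_0\|/\gamma$, GRNBK never draws a blind
equation, every $x_k$ has support $I$, and $q^{-k}\|e_k\|^2\to0$.
\end{theorem}
\begin{proof}
Fix $q_0$ with $1-\kappa(J_I)^{-2}<q_0<q$. Let $x\ne\hat x$ be close to $\hat x$
and supported in $I$. For $i\notin\B$ put $a_i=\nabla F_i(x)$ and
$\tau_i=F_i(x)/\|(a_i)_I\|^2$. We have
$\|F(x)\|\ge(\sigma_{\min}(J_I)-o(1))\|e\|$, whereas $F_i(x)=O(\|e\|^2)$ for
$i\in\B$. For $i\notin\B$,
\[
\|e-\tau_i(a_i)_I\|^2=\|e\|^2-\frac{F_i(x)^2}{\|(a_i)_I\|^2}+O(\|e\|^3),
\]
and as in \eqref{eq:cs},
\[
\sum_{i\notin\B}p_i\frac{F_i(x)^2}{\|(a_i)_I\|^2}
\ge\frac{\big(\sum_{i\notin\B}F_i(x)^2\big)^2}{\|F(x)\|^2\|F'(x)_I\|_F^2}
\ge\big(\kappa(J_I)^{-2}-o(1)\big)\|e\|^2 .
\]
Hence there are $r\in(0,\mu)$ and $C_1$, independent of $\lambda$, such that for
$\|e\|\le r$
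\begin{equation}\label{eq:three}
\sum_{i\in\B}p_i\le C_1\|e\|^2,\qquad
|\tau_i|\|a_i\|\le C_1\|e\|,\qquad
\sum_{i\notin\B}p_i\|e-\tau_i(a_i)_I\|^2\le q_0\|e\|^2 .
\end{equation}

Define an auxiliary sequence by $\tilde x_0=x_0$ and
$\tilde x_{k+1}=\tilde x_k-\tau_i(a_i)_I$, where the index is drawn by the greedy
rule and all quantities are evaluated at $\tilde x_k$. The sequence stays constant
if it reaches $\hat x$. It is killed at time $k$ if $\|\tilde x_k-\hat x\|>r$ or if
a blind index is drawn. Let $Y_k=\|\tilde x_k-\hat x\|$ if it has not been killed
before time $k$, and $Y_k=0$ otherwise. Let $W$ be the sum of $|\tau_i|\|a_i\|$
over all steps performed. By \eqref{eq:three}, $\E Y_k^2\le q_0^k\|e_0\|^2$, and so
\[
\PP(\text{killed})\le\frac{(r^{-2}+C_1)\|e_0\|^2}{1-q_0},\qquad
\PP(W\ge\gamma)\le\frac{C_1\|e_0\|}{\gamma(1-\sqrt{q_0})},\qquad
\E\sum_kq^{-k}Y_k^2<\infty .
\]
Taking $C\ge1$, we may assume $\|e_0\|\le1$. Then for a suitable $C$, with
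probability at least $1-C\|e_0\|/\gamma$, the sequence is never killed, $W<\gamma$
and $q^{-k}Y_k^2\to0$.

Let GRNBK use the same indices as long as $x_k=\tilde x_k$. On the event just
described the two sequences agree for all $k$, with $t=\tau_i$ in each step.
Indeed, assume this up to time $k$. The entries of $z_k-\tau_ia_i$ outside $I$
differ from those of $z_0$ by at most $W<\gamma$, so they are shrunk to zero. On
$I$, both $\tilde x_k$ and $\tilde x_{k+1}$ have the signs of $\hat x$. Therefore
$S_\lambda(z_k-\tau_ia_i)=\tilde x_{k+1}$ and $\ell(\tau_i)=0$. This zero is
unique, because $\ell$ is strictly decreasing near it.
\end{proof}

\section{Examples}\label{sec:examples}
In this section, it is shown that Theorem \ref{thm:greedy} is false for NBK, and
that the condition of Theorem \ref{thm:local} has the right order for both methods.
Throughout,
\[
\lambda=1,\qquad 0<\delta\le10^{-5},\qquad \beta=1000\,\delta\le\tfrac1{100}.
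\]
Examples for any other $\lambda$ follow by passing to $F(x/\lambda)$ and
$\lambda z_0$, which rescales the iterates and preserves $\lambda L\kappa$.

\subsection{A system solved by greedy but not by uniform sampling}
Fix $\psi\in C^\infty(\R)$ with $0\le\psi'\le1$, $\psi(s)=s$ for
$s\le\frac1{100}$, and $\psi'(s)=0$ for $s\ge\frac1{50}$. Write $x=(u,1+h,1+y)$ and
consider
\begin{equation}\label{eq:sysA}
\begin{aligned}
F_1&=u\big(1-\psi(\beta(u+h))\big),&\qquad F_2&=u-y\,\psi(\beta y),\\
F_3&=\delta h-u-y,& F_4&=y .
\end{aligned}
\end{equation}
The last three equations show that $\hat x=(0,1,1)$ is the only solution. It is
regular, and $\B=\{1,2\}$. Near $\hat x$ the system coincides with the quadratic
system
\begin{equation}\label{eq:sysAq}
u-\beta u(u+h)=0,\qquad u-\beta y^2=0,\qquad \delta h-u-y=0,\qquad y=0 .
\end{equation}
Put $\omega=\delta h$ and $\nu=\min\{\omega,1\}$, and define
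\[
K=\big\{x:\ h>0,\ \ -\nu\le u<\omega,\ \ y\ge0,\ \
y+\max\{F_2(x),0\}\le\omega+\nu\big\}.
\]
The interior of $K$ contains points arbitrarily close to $\hat x$.

\begin{theorem}\label{thm:zeroone}
Let $x_0\in K$ and $z_0\in\partial\varphi(x_0)$ be arbitrary.
\begin{enumerate}[(i)]
\item On \eqref{eq:sysA}, the iterates of GRNBK converge to $\hat x$ almost surely.
\item On \eqref{eq:sysA}, the iterates of NBK satisfy
$\limsup_k\|e_k\|\ge1/(200\beta)$ almost surely.
\item On \eqref{eq:sysAq}, the iterates of NBK satisfy
$\sup_k\|e_k\|>1/(200\beta)$ almost surely.
\end{enumerate}
For both systems, $L=(1+\sqrt2)\beta$ and $\lambda L\kappa(\bar J)<10^4$.
\end{theorem}

The theorem covers $z_0=(0,2+h_0,2)$ for every $h_0>0$, which satisfies
\eqref{eq:nondeg} with $\gamma=1$. On $K$ the subgradient has the form
$z=(\zeta,2+h,2+y)$ with $u=S_1(\zeta)$. The idea is that step 1 increases the
error $h$ whenever it carries $\zeta$ down across $[-1,1]$, and step 2 carries
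$\zeta$ up again. When $u=0$ the residual of equation 2 is of second order, so the
greedy rule seldom takes this return step, while the uniform rule keeps taking it.

\begin{lemma}\label{lem:K}
Every step on \eqref{eq:sysA} maps $K$ into $K$. Moreover, the following hold for
$x\in K$.
\begin{enumerate}[(a)]
\item Step 1 gives $h\le h_+\le h+3\beta|u|$. If $\beta h\le\frac1{200}$ and
$u\ne0$, then $-2\beta u^2\le u_+<0$. If in addition $u>0$, then
$h_+\ge h+2\beta u$.
\item Step 2 does not change $h$. If $F_2(x)\ge0$, then $y_+\le y+\omega/25$ and
$u_+\le y/50+\omega/625$. If $\beta h\le\frac1{200}$, then $u_+\ge\beta y^2/2$.
\item Step 3 maps $(\zeta,h,y)$ to $(\zeta+t,h-\delta t,y+t)$, where $t$ lies
between $F_3(x)/3$ and $F_3(x)$. It gives $y_+>0$, $u_++y_+=\omega_+$ and
$h_+\ge(1-2\delta^2)h$.
\item Step 4 sets $y$ to zero and does not change $\zeta$ and $h$.
\end{enumerate}
\end{lemma}
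\begin{proof}
(a) Assume $u\ne0$, since otherwise nothing moves. Put
$b=\beta\psi'(\beta(u+h))$ and $c=1-\psi(\beta(u+h))-bu$, so that $a=(c,-bu,0)$ and
$F_1=u(c+bu)$. If $b>0$, then $\beta(1-\delta)h\le\beta(u+h)<\frac1{50}$, and hence
$|u|\le\delta h<10^{-4}$. In all cases $c\ge0.97$ and $t$ has the sign of $u$. Thus
$y_+=y$ and $h_+=h+btu\ge h$, and $\ell(t)=0$ becomes
\[
c\,u_+=-bu^2(1-bt).
\]
If $b=0$, then $u_+=0$. If $b>0$, then $|t|\le3$ by \eqref{eq:tbound}, so
$-\nu\le-2bu^2\le u_+<0$. In both cases $F_2(x_+)\le0$ and $x_+\in K$. If
$\beta h\le\frac1{200}$, then $b=\beta$. If also $u>0$, then $c\le1$ and $\zeta$
passes from above $1$ to below $-1$, so $t\ge2$.

(b) Put $f(y)=y\psi(\beta y)$. For $y\ge0$ we have $0\le f(y)\le y/50$ and
$0\le f'(y)\le\min\{2\beta y,\frac1{25}\}$. Here $a=(1,0,-f'(y))$, and $\ell(t)=0$
becomes
\begin{equation}\label{eq:step2}
u_+=f(y)+f'(y)(y_+-y).
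\end{equation}
In particular, $|F_2(x_+)|\le|y_+-y|/25$ provided $y_+\ge0$. If $y=0$, then
$u_+=y_+=0$ and all claims hold. Let $y>0$.

If $F_2(x)\ge0$, then $t\ge0$ and $y_+=y+tf'(y)$. By \eqref{eq:step2},
$0<f(y)\le u_+\le u$, so $t=u-u_+\le F_2(x)\le\omega$. This gives the two stated
upper bounds, and also $y_++|F_2(x_+)|\le y+F_2(x)$. Hence $x_+\in K$.

If $F_2(x)<0$, then $t<0$, $y_+\le y$ and $u\le u_+\le f(y)<\omega$. Since
$u\ge-1$, \eqref{eq:shrink} gives $|t|\le3+y/50$, and so
$y-y_+\le6\beta y+y/1250\le y/4$. Hence $y_++|F_2(x_+)|\le y$ and $x_+\in K$.

In both cases $y_+\ge3y/4$. If $\beta h\le\frac1{200}$, then
$\beta y<\frac1{100}$, and \eqref{eq:step2} reads
$u_+=\beta y(2y_+-y)\ge\beta y^2/2$.

(c) Here $a=(-1,\delta,-1)$ and $|F_3(x)|\le2\omega$. For $-y\le t\le h/\delta$,
\[
\ell(t)=\omega-y-S_1(\zeta+t)-(1+\delta^2)t .
\]
Since $\ell(-y)\ge\omega-u>0$ and $\ell(h/\delta)\le2\omega-h/\delta<0$, the zero
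lies strictly between these points. Thus $y_+>0$, $h_+>0$ and
$u_+=\omega_+-y_+<\omega_+$. By \eqref{eq:shrink}, $F_3(x)=(1+\delta^2+\chi)t$ for
some $\chi\in[0,1]$, which gives the bounds on $t$ and $h_+$. If $t\ge0$ and
$u_+<0$, then $u_+=u+t\ge-\nu+t\ge-\nu_+$, because $\nu-\nu_+\le\delta^2t$. If
$t<0$, then $u_+\ge\omega-y\ge-\nu\ge-\nu_+$. Finally,
\[
y_++\max\{F_2(x_+),0\}\le y_++\max\{u_+,0\}=\omega_++\max\{-u_+,0\}
\le\omega_++\nu_+ .
\]

(d) This follows from $a=(0,0,1)$ and $F_2(x_+)=u<\omega$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:zeroone}]
By Lemma \ref{lem:K}, all iterates on \eqref{eq:sysA} lie in $K$. There
$h\le\|e\|\le2h$.

\emph{Uniform sampling.} Suppose that the indices $3,2,4,3,1$ are drawn
consecutively while $\beta h\le\frac1{200}$. By Lemma \ref{lem:K}, the first of
these steps gives $y>0$, the second gives $u>0$, and the third gives $y=0$ and
$0<u<\omega$. The fourth increases $u$ and $y$ by the same amount $t>0$ and ends
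with $u+y=\omega$, so that $u>\omega/2$. The fifth therefore multiplies $h$ by at
least $1+\beta\delta=1+1000\delta^2$. On the other hand, only step 3 can decrease
$h$, and it multiplies $h$ by at least $1-2\delta^2$.

By the strong law of large numbers, almost surely the index $3$ has frequency
$\frac14$ and the word $3,2,4,3,1$ has frequency $4^{-5}$. If such an index
sequence gave $\beta h_k\le\frac1{200}$ for all large $k$, then
\[
\liminf_{k\to\infty}\frac{\log h_k}{k}
\ge\frac{\log(1+1000\delta^2)}{1024}+\frac{\log(1-2\delta^2)}{4}>0.4\,\delta^2,
\]
a contradiction. Thus $\beta h_k>\frac1{200}$ infinitely often, which proves (ii).
At the points of $K$ with $\beta h\le\frac1{200}$, the systems \eqref{eq:sysA} and
\eqref{eq:sysAq} have the same values and gradients. Their iterates therefore agree
up to and including the first time that $\beta h_k>\frac1{200}$, and (iii) follows.

\emph{Greedy sampling.} On $K$ all gradients have norm at most $2$, and
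$|F_i|\le2\omega$ for all $i$. Since $\omega=u+y+F_3$, one of $u,y,F_3$ is at least
$\omega/3$. Hence
\begin{equation}\label{eq:res}
\omega/4\le\|F(x)\|\le4\omega\qquad\text{on }K.
\end{equation}

We first show that $\liminf_kh_k<\infty$ almost surely. Inequality
\eqref{eq:descent} is valid on all of $K$. For steps 3 and 4, $\rho=0$. For steps 1
and 2, $\rho$ equals $-bu(u+h)$ and $-\beta y^2\psi'(\beta y)$, respectively, with
$b$ as in the proof of Lemma \ref{lem:K}. Both are bounded on $K$, and in these
steps $|t|\le(2+\|\Delta\|)/0.97$ by \eqref{eq:shrink}. Therefore
$\|e_+\|^2\le\|e\|^2-\frac12\|\Delta\|^2+C_2$ with a constant $C_2$. By
\eqref{eq:cs} and \eqref{eq:res}, there is a $c_2\in(0,1)$ with
$\E\|e_{k+1}\|^2\le(1-c_2)\E\|e_k\|^2+C_2$. So $\E\|e_k\|^2$ is bounded, and
Fatou's lemma proves the assertion.

Next, fix $0<\varepsilon\le\delta/2$ and $R\ge1$. We claim that from every state in
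$K$ with $\varepsilon\le h\le R$, the probability of convergence to $\hat x$ is at
least a positive number depending only on $\varepsilon$, $R$ and $\delta$. Call the
following sequence a \emph{round}: step 4 if $y\ge\omega/3$, then step 2 if
$u\ge\omega/3$, then step 3. By Lemma \ref{lem:K}(b) and (d), $F_3\ge\omega/3$
holds before the last of these steps. Each step of a round has residual at least
$\omega/4$, so by \eqref{eq:res} it is drawn with probability at least $1/256$. By
Lemma \ref{lem:K}(c), the last step has $t\ge\omega/9$. Thus a round multiplies $h$
by a factor in $[1-2\delta^2,1-\delta^2/9]$ and ends with $y\ge\omega/9$. Consider
the following course of the iteration.
\begin{enumerate}[1.]
\item A bounded number of rounds leads to $\varepsilon/2\le h<\varepsilon$ and
$y\ge\omega/9$.
\item If now $|u|<\beta y^2/2$, then $|F_2|\ge\beta y^2/2$, and step 2 is taken. In
either case $|u|\ge\beta\omega^2/162$ is obtained.
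\item Step 1 is taken. By Lemma \ref{lem:K}(a), it leads to
$-2\beta\omega^2\le u<0$ and $h\le\delta$. In particular, $\zeta+h/\delta<0$.
\item One more round is taken. It contains no step 2, and steps 3 and 4 preserve
$\zeta+h/\delta$. As $t\ge\omega/9>|u|$, it ends with $-1<\zeta<0$, $u=0$ and
$y=\omega$.
\end{enumerate}
The number of these steps is bounded, and their residuals are bounded below
relative to $\omega$. Hence their joint probability is bounded below as claimed.

At the state reached, $F=(0,-\beta\omega^2,0,\omega)$, so step 4 is drawn with
probability $1/(1+\beta^2\omega^2)$. After it, $F=(0,0,\omega,0)$ and step 3 is
certain. This step increases $\zeta$ and preserves $\zeta+h/\delta<0$. Therefore
$u$ stays zero, $h$ is divided by $1+\delta^2$, and again $y=\omega$. Since
$\omega\le\delta^2$, this pair of steps is repeated forever with probability at
least
\[
\prod_{j\ge0}\big(1+\beta^2\delta^4(1+\delta^2)^{-2j}\big)^{-1}>0,
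\]
and then $x_k\to\hat x$. The claim is proved.

Let $G$ be the event $x_k\to\hat x$ and let $\mathcal F_k$ be the history up to
time $k$. Almost surely on the complement of $G$, we have $\limsup_kh_k>0$ and
$\liminf_kh_k<\infty$. Since $h_{k+1}\ge h_k/2$, the sequence $h_k$ then visits
some interval $[\varepsilon,R]$ infinitely often. By the claim,
$\PP(G\mid\mathcal F_k)$ does not tend to zero there. L\'evy's zero-one law gives
$\PP(G)=1$, which is (i).

\emph{The constants.} We have $g_1=g_2=(1,0,0)$, $\|H_1\|=(1+\sqrt2)\beta$ and
$\|H_2\|=2\beta$. For $e=(u,h,y)$ and $s=\bar Je$,
\[
\delta h=\tfrac12\big(s^{(1)}+s^{(2)}\big)+\sqrt{2+\delta^2}\,s^{(3)}+s^{(4)},
\qquad u^2+y^2\le\|s\|^2 .
\]
Hence $\|e\|\le2\|s\|/\delta$ and $\kappa(\bar J)\le4/\delta$, so that
$\lambda L\kappa(\bar J)\le4000(1+\sqrt2)<10^4$.
\end{proof}

\subsection{Greedy sampling from a degenerate subgradient}
Write $x=(v,w,1+h)$ and $u=v+w$, and consider the quadratic system
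\begin{equation}\label{eq:sysB}
F_1=(v-w)\big(1-\beta(u+h)\big),\qquad F_2=u-\delta h,\qquad F_3=u-2\delta h .
\end{equation}
Its only solution is $\hat x=(0,0,1)$. The Jacobian $J$ is invertible and
$\B=\{1\}$. Here the blind step exchanges the roles of $v$ and $w$, so no return
step is needed.

\begin{theorem}\label{thm:degenerate}
For \eqref{eq:sysB}, $L=\sqrt6\,\beta$ and $\lambda L\kappa(J)<10^4$. For every
$h_0\in(0,\delta/30)$, GRNBK started from $z_0=(1,0,2+h_0)$, that is, from
$x_0=(0,0,1+h_0)$, satisfies
\[
\PP\Big(\sup_k\|e_k\|>\frac{\delta}{30}\Big)\ge\frac12 .
\]
\end{theorem}
\begin{proof}
The vectors $(1,-1,0)$ and $(1,1,1)$ are orthogonal, so $\|H_1\|=\sqrt6\,\beta$.
For $e=(v,w,h)$ and $s=Je$ we have $v-w=s^{(1)}$, $u=2s^{(2)}-s^{(3)}$ and
$\delta h=s^{(2)}-s^{(3)}$. Thus $\|e\|^2\le(2\delta^{-2}+3)\|s\|^2$. With
$\|J\|_F^2=6+5\delta^2$ this gives $\kappa(J)\le4/\delta$ and the first assertion.

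Call a state \emph{admissible} if $0<h\le1$, $0\le u\le2\delta h$, and the first
two entries of $z$ are $1+u$ and $\xi+u$, in either order, with
$0\le\xi\le\frac14$. The initial state is admissible with $u=\xi=0$. From an
admissible state, steps 2 and 3 leave $\xi$ unchanged and give
\[
h_+=\frac{h+cu}{1+c^2}\ge(1-4\delta^2)h,\qquad u_+=ch_+,
\]
with $c=\delta$ and $c=2\delta$, respectively.

Step 1 is drawn only if $u>0$, and by symmetry we may assume $v=u$ and $w=0$. With
$\theta=1-\beta h\in[0.99,1]$ we have $a=(\theta-2\beta u,-\theta,-\beta u)$ and
$F_1>0$. Let $v(t),w(t)$ be the first two entries of $S_1(z-ta)$. For $t\ge0$,
\[
\ell(t)=(\theta-2\beta u)v(t)-\theta w(t)+\beta u^2(1-\beta t).
\]
Put $t_0=(1-\xi-u)/\theta\in[0.7,1.02]$. On $[0,t_0]$ we have $v(t)\ge0$ and
$w(t)=0$, so $\ell>0$. On $[t_0,1.1]$ we have $v(t)=0$ and $w(t)=\theta(t-t_0)$,
and $\ell(1.1)<0$. Hence $t\in(t_0,1.1)$ and
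\[
v_+=0,\qquad 0<u_+=w_+\le2\beta u^2,\qquad h_+=h+\beta ut\ge h+0.7\beta u .
\]
The sum $1+\xi+2u$ of the first two entries of $z$ grows by $2\beta ut$. Therefore
$0\le\xi_+-\xi\le3u\le6\delta h$. In all three steps $h_+\le1.01h$.

Let $r=\delta/30$, and let $T$ be the first even $k$ with $h_k>r$ or
$\xi_k>\frac18$. By the above, all states before time $T$ are admissible, and
$h_{k\wedge T}\le2r$. At an admissible state $F_2^2+F_3^2\ge\delta^2h^2/2$ and
$F_1^2\le4\delta^2h^2$, so step 2 or 3 is drawn with probability at least
$\frac19$. After such a step, $F_2^2+F_3^2=\delta^2h^2$ and $u\ge\delta h$. Step 1
then has probability at least $0.48$, and it multiplies $h$ by at least
$1+700\delta^2$. For even $k<T$ it follows that
\[
\E\big[\log(h_{k+2}/h_k)\mid\mathcal F_k\big]
\ge2\log(1-4\delta^2)+\tfrac1{20}\log(1+700\delta^2)\ge20\delta^2 .
\]
Summing over even $k<T$ and using $h_{k\wedge T}\le2r$ shows that $\E T<\infty$.
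Jensen's inequality also gives
$\E[h_{k+2}-h_k\mid\mathcal F_k]\ge20\delta^2h_k$, and summing again,
\[
\E\sum_{k<T,\ k\text{ even}}h_k\le\frac{r}{10\delta^2},\qquad
\E\,\xi_T\le6\delta\,\E\sum_{k<T}h_k\le\frac{1.8\,r}{\delta}=0.06 .
\]
By Markov's inequality $\PP(\xi_T>\frac18)\le0.48$, and otherwise $h_T>r$.
\end{proof}

\begin{remark}
In Theorems \ref{thm:zeroone}(iii) and \ref{thm:degenerate}, the initial error is
arbitrarily small and the distance reached does not depend on it. So the conclusion
of Theorem \ref{thm:local} fails for each method on a quadratic system with
$\lambda L\kappa<10^4$, and $L\to0$ as $\delta\to0$. Theorem \ref{thm:degenerate}
also shows that a correct initial support cannot replace \eqref{eq:nondeg}. In view
of Remark \ref{rem:relaxed}, exact steps can be less stable than relaxed ones. The
analysis in \cite[Remark 4.1]{XY} showed this only as a difference between two
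upper bounds.
\end{remark}

\section{Conclusions}\label{sec:concl}
A local convergence theory has been given for the sparse nonlinear Bregman-Kaczmarz
method with exact steps, without a tangential cone condition or smoothness of the
distance generating function. At a regular solution only blind equations can cause
instability, and the largest sparsity parameter that is safe for all systems is of
order $1/(L\kappa)$. Sampling by squared residuals removes this restriction for
nondegenerate subgradients, and it can raise the probability of convergence from
zero to one. The constants in the examples were chosen to keep the proofs short,
and the exact threshold for $\lambda L\kappa$, which lies between $1/4$ and $10^4$,
is not determined here. For the purely quadratic examples only instability is
proved. Whether their iterates eventually converge after leaving the neighbourhood
of the solution is left open.

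\end{document}
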